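# The Levenberg–Marquardt method at isolated singular solutions: what the parameter can and cannot achieve

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast the Levenberg–Marquardt (LM) method can be made at an isolated singular solution of a real-analytic system by choosing the LM parameter and the acceptance rule. Such a solution satisfies a Hölderian local error bound, necessarily of order $\gamma\le 1/2$. If the Jacobian has corank one or two, we give a nonmonotone LM method that, for suitable inputs and a sufficiently close start, reaches accuracy $\varepsilon$ with $O(\ln^4(1/\varepsilon))$ evaluations, whatever $\gamma$ is. In corank three no such method exists. For each integer $q\ge2$ we construct a polynomial map $\mathbb R^3\to\mathbb R^9$ with $\gamma=1/(100q)$, and an open set of starting points accumulating at the solution. From these points the error decays no faster than $k^{-1/q}$, for every sequence of nonnegative LM parameters and step sizes in $[0,1]$.

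**Keywords:** Levenberg–Marquardt method; singular solution; Hölderian local error bound; nonmonotone technique; lower bound

**Mathematics Subject Classification:** 65H10, 65K05, 90C30

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ have Jacobian $J$, and let $\|\cdot\|$ be the Euclidean norm. The LM method [1, 2] solves

$$F(x)=0\tag{1.1}$$

by the iteration

$$x_{k+1}=x_k+\alpha_k\,d(x_k,\lambda_k),\qquad d(x,\lambda)=-\big(J(x)^TJ(x)+\lambda I\big)^{-1}J(x)^TF(x).\tag{1.2}$$

Here $\lambda_k\ge0$ is the LM parameter. The factor $\alpha_k\in[0,1]$ accounts for line searches and rejected steps. We write $F_k=F(x_k)$.

Much of the literature concerns the choice of $\lambda_k$. Under a local error bound, quadratic convergence was proved for $\lambda_k=\|F_k\|^2$ by Yamashita and Fukushima [3], for $\lambda_k=\mu_k\|F_k\|$ by Fan [4], and for $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$ by Fan and Yuan [5]. Amini, Rostami and Caristi [6] combined another parameter with a nonmonotone test of the type introduced in [7].

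Later work [8–10] assumed only a Hölderian local error bound

$$c\,\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma,\qquad \gamma\in(0,1],\tag{1.3}$$

where $X^*$ is the solution set. Zheng, Yang and Cao [11], whose paper prompted this one, combined (1.3) with an adaptive exponent in $\lambda_k$ and a nonmonotone test. Their rate is $\gamma(1+\nu)$, where $\nu\le1$ is the Hölder exponent of $J$, and their hypotheses require $\gamma>1/2$.

That requirement excludes every isolated singular solution of a smooth system. Indeed, if $J(x^*)v=0$ with $v\ne0$, then $\|F(x^*+tv)\|=O(t^2)$, so $\gamma\le1/2$. Yet the methods are tested on problems designed to have a singular Jacobian [11, 12]. This leaves a basic question. *Can a good parameter and a nonmonotone technique make (1.2) fast under a Hölderian error bound of arbitrary order?*

Several partial answers are known. Ahookhosh et al. [13] used the Łojasiewicz gradient inequality to obtain rates that are sublinear in general. Izmailov, Kurennoy and Solodov [14] proved linear convergence from starlike domains under 2-regularity. Díaz, Jiang and Labassi [15] proved linear convergence under an alignment condition, with geometrically decaying damping as one option.

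The closest positive result is due to Davis, Drusvyatskiy and Jiang [16]. They obtain nearly linear convergence of gradient descent by alternating many short steps with one long step. Their argument needs growth of one fixed order along a ravine. At an isolated analytic zero this is automatic in corank one, but not in corank two. Outside the class (1.2), superlinear convergence is available through deflation [17] and, in corank one, homotopy endgames [18].

On the negative side, Newton's method can diverge near a singular solution [19]. There are also slow examples for specified algorithms [20], and lower complexity bounds for Gauss–Newton-type methods over classes of smooth systems [21]. We know of no earlier fixed polynomial system on which all LM parameter sequences are sublinear.

We answer the question for isolated zeros of analytic maps. The answer depends on the corank $n-\operatorname{rank}J(x^*)$.

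* **Corank one or two: yes, for every $\gamma$.** With suitable inputs and a close start, a nonmonotone LM method needs $O(\ln^4(1/\varepsilon))$ evaluations and linear solves (Theorem 2.1).
* **Corank three: not in general.** For $\gamma=1/(100q)$ with $q\ge2$, there is a polynomial map $\mathbb R^3\to\mathbb R^9$ on which every sequence (1.2) from a certain open set has error at least a multiple of $k^{-100\gamma}$ (Theorem 3.1). The parameters may even be chosen with full knowledge of $F$ and $x^*$.

The classical choice $\lambda_k=\mu\|F_k\|$, with $\mu$ large enough, already has local error $O(k^{-\gamma/(1-2\gamma)})$ for $\gamma<1/2$ (Remark 2.2). So for the above values of $\gamma$, no parameter rule improves the worst-case exponent by more than an absolute factor.

Section 2 presents the algorithm and its convergence, Section 3 proves the lower bound, and Section 4 concludes.

## 2. The new algorithm and its local convergence

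**Assumption 2.1.** *$F$ is real analytic near $x^*$, and $x^*$ is an isolated solution of (1.1).*

By the Łojasiewicz inequality [22], (1.3) then holds near $x^*$ for some $\gamma\in(0,1]$. In the analysis we take $x^*=0$. Put $f=\frac12\|F\|^2$.

---

**Algorithm 1** (An LM method with untested long steps). The algorithm stops if $F$ vanishes at any computed point.

**Step 0:** Choose $x_0$, a radius $\Delta_0\in(0,1)$ and a constant $K\ge1$. Set $k:=0$.

**Step 1:** Set $\Delta:=\Delta_k$ and $L:=\lceil K\ln(1/\Delta)\rceil$. Let $\mathcal C(y)$ denote the point reached from $y$ by $L$ full LM steps with $\lambda=1$. Set $x:=\mathcal C(x_k)$ and $i:=0$.

**Step 2:** Set $\underline\lambda:=\|F(x)\|^2/\Delta^2$. If $\|d(x,\underline\lambda)\|\ge\Delta/K^2$, set $x:=x+d(x,\underline\lambda)$ and go to Step 4.

**Step 3:** Replace $x$ by a minimizer of $\ln f(y)+K\|y-x\|/\Delta$ among $y=x$ and the points
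$$y=\mathcal C\big(x+d(x,2^{-l})\big),\qquad l\in\{0,\dots,L\},\quad 2^{-l}\ge\underline\lambda .$$
Set $i:=i+1$. If $i<L$, go to Step 2.

**Step 4:** Set $x_{k+1}:=x$, $\Delta_{k+1}:=(1-\frac1{2K^4})^{1/2}\Delta_k$ and $k:=k+1$. Go to Step 1.

---

Here $k$ counts cycles, and every move within a cycle is a step (1.2). The alternation of short and long steps, and the ravine used below, follow [16]. The geometric schedule is in the spirit of [15].

**Remark 2.1.** *Step 2 has no descent test. The max-type test of [6, 11] is too restrictive for a polylogarithmic bound that is uniform over nearby starting points, because it forces $\|F_k\|\le\|F_0\|$. Take $F(a,b)=(b-a^2,a^4)$ and start (1.2) at $(r,r^2)$. The linearized residual has norm at most $\|F_k\|$, so the first component gives*
$$(a_{k+1}-a_k)^2\le\|F_k\|+\|F_{k+1}\|\le2r^4 .$$
*Halving $a$ therefore takes at least $1/(3r)$ steps.*

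In this section, the constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $F$ and the error bound. We first take $K$ large and then $\Delta$ small. The symbol $o(1)$ refers to $\Delta\to0$ with $K$ fixed.

The first lemma is an approximate Euler identity. Its proof is a curve selection argument of the kind used in [23, 24]. We use two standard facts about globally subanalytic sets and functions [22, 25]. A point in the closure of such a set is the endpoint of an analytic arc in the set. Such a function of one variable has a Puiseux expansion at $0^+$.

**Lemma 2.1.** *Under Assumption 2.1 there is $\beta>0$ with the following property. For every small $x\ne0$ there are $\theta\in[\gamma,1]$ and $w\in\mathbb R^n$ such that*
$$\|F(x)-J(x)w\|\le\|x\|^\beta\|F(x)\|,\qquad\|w-\theta x\|\le\|x\|^{1+\beta}.\tag{2.1}$$

*Proof.* On a small punctured ball, the function
$$\epsilon(x)=\min_{\theta\in[\gamma,1],\ \|w\|\le1}\ \max\left\{\frac{\|F(x)-J(x)w\|}{\|F(x)\|},\ \frac{\|w-\theta x\|}{\|x\|}\right\}$$
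is bounded and globally subanalytic. Suppose it does not tend to zero at the origin. Then it stays above a positive constant along an analytic arc $x(s)=as^j+\cdots$, $s>0$, with $a\neq 0$.

Write $F(x(s))=bs^l+\cdots$ with $b\ne0$. Lipschitz continuity and (1.3) give $j\le l\le j/\gamma$. With $\theta=j/l$ and $w=sx'(s)/l$, both quotients tend to zero, a contradiction.

Hence $\sup_{\|x\|=r}\epsilon(x)\to0$. By its Puiseux expansion, this supremum is at most $r^\beta$ for some $\beta>0$ and all small $r$. □

For small $x$ we have $\nabla f^Tw=F^TJw\ge\|F\|^2/2$ and $\|w\|\le2\|x\|$. Therefore

$$\|\nabla f(x)\|\gtrsim\|x\|^{2/\gamma-1}.\tag{2.2}$$

**Lemma 2.2.** *Under Assumption 2.1, if $0<\|x\|\le2\Delta$ and $\lambda\ge\min\{1,\|F(x)\|^2/\Delta^2\}$, then $d=d(x,\lambda)$ satisfies*
$$\|x+d\|^2+\|d\|^2\le\|x\|^2+O(\Delta^{2+\beta}).$$

*Proof.* Let $Q=\theta(J^TJ+\lambda I)^{-1}J^TJ$, so that $0\preceq Q\preceq I$. We have $\|(J^TJ+\lambda I)^{-1}J^T\|\le1/(2\sqrt\lambda)$ and $\|F\|/\sqrt\lambda\lesssim\Delta$. Thus (2.1) gives $d=-Qx+O(\Delta^{1+\beta})$. Now use $(I-Q)^2+Q^2\preceq I$. □

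Every point computed in a cycle is reached from $x_k$ by at most $(L+1)^2$ steps of this kind. If $\|x_k\|\le\Delta$, induction shows that all these points have norm at most $2\Delta$. Along each such path, the errors in Lemma 2.2 sum to $o(\Delta^2)$. Lemmas 2.3, 2.4 and 2.6 concern such a cycle, under Assumption 2.1 and with corank one or two.

Write $x=(p,z)$ with $p\in\ker J(0)$ and $z\perp\ker J(0)$. Then $\nabla^2f(0)=\operatorname{diag}(0,H)$ with $H\succ0$. The equation $\nabla_zf=0$ defines an analytic function $z=\psi(p)=O(\|p\|^2)$. Put
$$\varphi(p)=f(p,\psi(p))=O(\|p\|^4),\qquad G(x)=\|\nabla\varphi(p)\|,\qquad E(x)=\|z-\psi(p)\|.$$
If $J(0)=0$, the variable $z$ is absent and $E=0$. For $\|x\|\le2\Delta$, Taylor's formula gives

$$\nabla f(x)=\big(\nabla\varphi(p),\,H(z-\psi(p))\big)+O(\Delta E),\qquad0\le f(x)-\varphi(p)\lesssim E^2.\tag{2.3}$$

**Lemma 2.3.** *The $p$-components of $y$ and $\mathcal C(y)$ differ by $O(LG(y)+L^2\Delta E(y))$. Moreover,*
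$$E(\mathcal C(y))\lesssim\Delta G(\mathcal C(y))+\Delta^{1+2/\gamma}.$$

*Proof.* Index the points from $y$ to $\mathcal C(y)$ by $i=0,\dots,L$. We have $(J^TJ+I)^{-1}=\operatorname{diag}(I,(H+I)^{-1})+O(\Delta)$. Hence, for a constant $\omega_0<1$, (2.3) gives
$$\|p_{i+1}-p_i\|\le G_i+C\Delta(G_i+E_i),$$
$$E_{i+1}\le\omega_0E_i+C\Delta(G_i+E_i),\qquad |G_{i+1}-G_i|\le C\Delta(G_i+E_i).$$
Since $L\Delta=o(1)$, we get $G_i+E_i\le2(G_0+E_0)$, and then $G_i\le G_0+2CL\Delta(G_0+E_0)$. Summation proves the first claim.

Fix $\omega\in(\omega_0,1)$ and $C_1=2C/(1-\omega)$. For small $\Delta$, the same inequalities give
$$E_{i+1}-C_1\Delta G_{i+1}\le\omega(E_i-C_1\Delta G_i).$$
The second claim follows, because $\omega^L\le\Delta^{1+2/\gamma}$ for large $K$. □

Call $x$ *settled* if it is an output of $\mathcal C$ and $\|x\|\ge\Delta/2$. At a settled point, Lemma 2.3 gives $E=o(\Delta)$, so $\|p\|\ge\Delta/3$. Applying (2.2) at $(p,\psi(p))$, and then Lemma 2.3 and (2.3), we obtain

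$$G\ge\Delta^{2/\gamma},\quad E\lesssim\Delta G,\quad\nabla f=(\nabla\varphi,0)+O(\Delta G),\quad0\le f-\varphi\lesssim\Delta^2G^2.\tag{2.4}$$

Let $\sigma_1^2\le\dots\le\sigma_n^2$ be the eigenvalues of $J(x)^TJ(x)$, with $\sigma_i\ge0$ and orthonormal eigenvectors $v_i$.

**Lemma 2.4.** *If the test in Step 2 fails at a settled point, then the corank is two and*
$$\sigma_2\gtrsim K^2\|F\|/\Delta,\qquad G\gtrsim\sigma_2\|F\|.$$

*Proof.* Put $s_i=\sigma_i\Delta/\|F\|$ and $a_i=|F^TJv_i|/(\sigma_i\|F\|)$, with $a_i=0$ if $\sigma_i=0$. The vector $w$ in (2.1) has norm comparable to $\Delta$. Hence
$$\sum_i a_i^2=1-o(1),\qquad a_i\lesssim s_i+o(1),\qquad s_1\lesssim1.$$

The restriction of $J(x)$ to $\ker J(0)$ is $O(\Delta)$. So (2.4) gives $\|\nabla f\|\lesssim\|\nabla_pf\|\lesssim\Delta\|F\|$. If $i$ exceeds the corank, then $\sigma_i\gtrsim1$, and therefore $a_i=o(1)$.

Failure of the test implies $s_ia_i/(1+s_i^2)<K^{-2}$ for all $i$. Thus $a_1^2\lesssim s_1a_1+o(1)\lesssim K^{-2}$. For large $K$, the corank must therefore be two, with $a_2\ge1/2$. Then $s_2\gtrsim1$, and $s_2/(1+s_2^2)\le2K^{-2}$ forces $s_2\gtrsim K^2$. Finally, $G\gtrsim\|\nabla f\|\ge\sigma_2a_2\|F\|$. □

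The next lemma uses that $\varphi$ has only two variables.

**Lemma 2.5.** *In corank two, there are finitely many positive functions $m_j(r)$, defined for small $r>0$, with*
$$|(\ln m_j)'(r)|\lesssim1/r,\qquad|\ln m_j(r)|\lesssim\ln(1/r),$$
*and the following property. For each small $p\ne0$ there is $\rho\in[0,\|p\|/2]$ such that*
$$\rho\sup_{\|p'-p\|\le\rho}\|\nabla^2\varphi(p')\|\lesssim\|\nabla\varphi(p)\|,\qquad\min_j|\varphi(p)-m_j(\|p\|)|\lesssim\rho\|\nabla\varphi(p)\|.$$

*Proof.* The zero of $\varphi$ is isolated, so neither component of $\nabla\varphi$ in a fixed basis vanishes identically. Choose orthonormal coordinates $p=(a,b)$ so that the lowest-order homogeneous parts of these two functions are nonzero at $(0,1)$.

By the Weierstrass and Puiseux theorems [26], each component is a nonvanishing analytic function times a product of factors $b-\zeta(a)$. On each side of $a=0$, the complex function $\zeta$ is a convergent Puiseux series of order at least one. So all factors have a common Lipschitz constant $C_0$.

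Let $2C_0\rho$ be the smallest modulus of a factor at $p$. On any ball of radius $O(\rho)$ about $p$, the modulus of each factor is at most a constant times its modulus at $p$. Hence $\|\nabla\varphi\|\lesssim\|\nabla\varphi(p)\|$ on such a ball, and the product rule gives the first inequality.

The graphs $b=\operatorname{Re}\zeta(a)$ consist of finitely many arcs issuing from the origin. Parametrized by the distance $r$ to the origin, these arcs are Puiseux series $c_j(r)$ with bounded derivatives. One of them passes within $2C_0\rho$ of $p$, so $\|c_j(\|p\|)-p\|\lesssim\rho$ for some $j$. The second inequality follows with $m_j=\varphi\circ c_j$. Each $m_j$ is a positive convergent Puiseux series, which gives the logarithmic bounds. □

Put $A_j(x)=\ln f(x)-\ln m_j(\|p\|)$.

**Lemma 2.6.** *If Step 3 replaces a settled point $x$ by $x_+$, then*
$$\ln\frac{f(x)}{f(x_+)}-\frac K\Delta\|x_+-x\|\ \gtrsim\ \max\Big\{\Delta^{4/\gamma},\ \min\{1,\min_j|A_j(x)|\}\Big\}.\tag{2.5}$$

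*Proof.* It suffices to find one candidate that satisfies (2.5). Let $B=\min\{G/\rho,\Delta\}$, where $G/0=\infty$. By Lemma 2.5 and $\varphi=O(\|p\|^4)$, we have $\|\nabla^2\varphi\|\lesssim B$ within distance $G/B$ of $p$.

Let $M$ be a large constant, independent of $K$. Choose $\lambda=2^{-l}$ with
$$M\max\{B,\sigma_2^2\}\le\lambda<2M\max\{B,\sigma_2^2\}.$$
Since $\sigma_2\lesssim\Delta$, we have $\lambda\lesssim M\Delta$. Lemma 2.4 gives $\lambda\ge\underline\lambda\gtrsim\Delta^{2/\gamma-2}$. So for large $K$, this $\lambda$ is tried in Step 3.

Put $\ell=G/\lambda$ and $d=d(x,\lambda)$. Then
$$\lambda d+\nabla f=J^TJ(J^TJ+\lambda I)^{-1}\nabla f.$$
The part of this vector in the span of $v_1,v_2$ has norm at most $\|\nabla f\|/M$. The rest is $O(\Delta G)$, because $J\nabla f=O(\Delta G)$ by (2.4). Hence
$$\|d+(\nabla\varphi(p),0)/\lambda\|\le(1/M+o(1))\ell.$$

It follows that $G(x+d)\lesssim G$ and $E(x+d)\lesssim\ell$. Since $G\lesssim M\Delta\ell$, Lemma 2.3 shows that $\mathcal C$ moves the $p$-component by $o(\ell)$. So $y=\mathcal C(x+d)$, with $p$-component $p_y$, satisfies
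$$\|p_y-p+\nabla\varphi(p)/\lambda\|\le2\ell/M,\qquad E(y)\lesssim\Delta G,\qquad\|y-x\|\le2\ell.$$
Taylor's formula and (2.3) now give
$$f(y)\le\varphi(p)-(1-2/M)G\ell+O(B\ell^2)+O(\Delta^2G^2)\le f(x)-G\ell/2,$$
once $M$ is fixed large enough.

By Lemma 2.4, $G/f(x)\gtrsim K^2/\Delta$. So for large $K$, the left side of (2.5) at $y$ is at least $G\ell/(4f(x))$. The same lemma gives $G^2/\sigma_2^2\gtrsim f(x)$, and hence
$$\frac{G\ell}{f(x)}\gtrsim\min\left\{1,\frac{\rho G+G^2/\Delta}{f(x)}\right\}.$$
The last quotient is at least $G^2\ge\Delta^{4/\gamma}$. By Lemma 2.5 and (2.4), it is also $\gtrsim\min_j|1-e^{-A_j(x)}|$. Since $|1-e^{-a}|\ge\frac12\min\{1,|a|\}$, (2.5) follows. □

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $J(x^*)$ have corank one or two. For every sufficiently large $K$ there is $\bar\Delta>0$ with the following property. If $\|x_0-x^*\|\le\Delta_0\le\bar\Delta$, then Algorithm 1 satisfies*
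$$\|x_k-x^*\|\le\Big(1-\frac1{2K^4}\Big)^{k/2}\Delta_0$$
*for as long as it runs, and it can stop only at $x^*$. It reaches $\|x-x^*\|\le\varepsilon$ after $O(\ln^4(1/\varepsilon))$ evaluations of $F$ and $J$ and linear solves. This count includes all trial steps, and its constant depends on $K$.*

*Proof.* Suppose $\|x_k\|\le\Delta=\Delta_k$. If the long step in Step 2 is taken, Lemma 2.2 gives
$$\|x_{k+1}\|^2\le(1-K^{-4}+o(1))\Delta^2\le\Delta_{k+1}^2.$$
If the current point has norm below $\Delta/2$ at some time in the cycle, the same lemma gives $\|x_{k+1}\|^2\le(\frac14+o(1))\Delta^2\le\Delta_{k+1}^2$.

Otherwise Step 3 is executed $L$ times, always between settled points. We show that this is impossible. In one execution, $\ln m_j(\|p\|)$ changes by $O(\|x_+-x\|/\Delta)$. So for large $K$, every $A_j$ decreases by at least a constant times the right side of (2.5).

We also have $|A_j|\lesssim\ln(1/\Delta)$. Divide this range into $O(\ln(1/\Delta))$ intervals: unit intervals where $|a|\ge1$, dyadic intervals where $\Delta^{4/\gamma}\le|a|\le1$, and one central interval. Charge each execution to an index $j$ minimizing $|A_j(x)|$ and to the interval containing $A_j(x)$.

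In that execution, $A_j$ falls by a fixed fraction of the interval's length, and it never increases. So each pair is charged $O(1)$ times. Thus $L\lesssim\ln(1/\Delta)$ with a constant independent of $K$, which is false for large $K$.

The rate follows by induction. A cycle costs $O(L^3)$ evaluations and solves, and $O(K^4\ln(1/\varepsilon))$ cycles suffice. □

**Remark 2.2.** *For comparison we record a rate of the standard type (cf. [13]), valid in every corank. Let Assumption 2.1 hold with $\gamma<1/2$. Take $\alpha_k=1$ and $\lambda_k=\mu\|F_k\|$, where $\mu>0$ is at least a Lipschitz constant of $J$. Then $\|x_k-x^*\|=O(k^{-\gamma/(1-2\gamma)})$ from every nearby start.*

To see this, let $\Psi(d)=\|F_k+J(x_k)d\|^2+\lambda_k\|d\|^2$, which the step $d_k$ minimizes. Then
$$\|F_{k+1}\|\le\|F_k+J(x_k)d_k\|+\tfrac\mu2\|d_k\|^2\le\frac{\|F_k\|^2+\Psi(d_k)}{2\|F_k\|}.$$
Take $s=c_1\|F_k\|^{1-2\gamma}$ with $c_1>0$ small. By (2.1) and (1.3), $\Psi(-sw)\le(1-s/2)\|F_k\|^2$. Hence $\|F_{k+1}\|\le(1-s/4)\|F_k\|$, so $\|F_k\|^{-(1-2\gamma)}$ grows at least linearly. The bounds $\|d_k\|^2\le\|F_k\|/\mu$ and (1.3) keep the iterates near $x^*$, and (1.3) gives the rate.

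## 3. A lower bound for all LM parameters

The notation of this section is independent of Section 2.

Fix an integer $q\ge2$ and put $N=100q$. For $P=(t,z,w)\in\mathbb R^3$, let $\tau=t^q$ and define

$$g=w^2+\tau^7z,\qquad h=\tau^{78}(w^3+\tau^8w-2\tau^{12}),\qquad s=t^N+z^N.\tag{3.1}$$

Let $e=(0,0,1)$. The unknown $x\in\mathbb R^3$ is related to $P$ by the inversion
$$P+e=\frac{x+e}{\|x+e\|^2},$$
which maps $x=0$ to $P=0$. Put
$$\Sigma(P)=\frac{(2P,\ 1-\|P\|^2)}{1+\|P\|^2}\in\mathbb R^4,\qquad U(P)=\frac{1+\|P\|^2}{\|P+e\|^{2N+4}},$$
and define

$$F(x)=U\cdot(g\Sigma,\ h\Sigma,\ s)\in\mathbb R^9.\tag{3.2}$$

For $t>0$ we use the scaled variables $\eta=z/\tau$ and $\xi=w/\tau^4$. In these variables,
$$g=\tau^8u,\quad u=\xi^2+\eta,\qquad h=\tau^{90}v,\quad v=\xi^3+\xi-2.$$

The idea is as follows. For fixed $t$, the curve $g=0$ is a hairpin with length scale $\tau$ and width scale $\tau^4$. A step can reduce $t$ substantially only near the point $(\eta,\xi)=(-1,1)$ on the upper branch. The inversion bends steps downward, so any step along the hairpin much longer than $\tau^2$ lands beneath it. To return, the iterates must pass near the tip and follow the upper branch in steps of length $O(\tau^2)$. This takes at least a multiple of $1/\tau$ steps.

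Let $b=\nabla\ln U$. Since $U$ is even in $t$ and in $z$, we have $b=(O(t),O(z),O(1))$. Let $G=(g,h,s)^T$, and let $A$ be the matrix with rows
$$a_g=\nabla g+gb,\qquad a_h=\nabla h+hb,\qquad a_s=\nabla s+sb.$$

**Lemma 3.1.** *(a) $F$ is polynomial, $J(0)=0$, and $0$ is an isolated zero. The largest order in (1.3) is $\gamma=1/N$.*

*(b) Near the origin, the image $\delta=DP(x)d$ of an LM step with $\lambda\ge0$ minimizes*
$$\|G+A\delta\|^2+\Lambda\|\delta\|^2\quad\text{for some }\Lambda\ge g^2+h^2.\tag{3.3}$$
*If $\sigma=\alpha\delta$ and $P$ tend to zero, the point $x+\alpha d$ corresponds to*
$$P_+=P+\kappa\sigma-\kappa'\|\sigma\|^2(P+e),\qquad\kappa=1+O(\|\sigma\|),\quad\kappa'=1+o(1).\tag{3.4}$$

*Proof.* (a) Each component of $F$ is $\|x+e\|^{2N+4}$ times a polynomial in $P$ of degree at most $N+2$. So it is polynomial in $x$. The functions $g,h,s$ vanish to second order, so $J(0)=0$.

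Near the origin, $\|F\|$ is comparable to $\|G\|$, and $\|x\|$ to $\|P\|$. Since $|w|\le|g|^{1/2}+|t|+|z|$ and $N$ is even, $\|P\|^N=O(\|G\|)$. On the curve $z=-\tau$, $w=\tau^4$, we have $g=h=0$ and $s=O(t^N)$. So the exponent is exact.

(b) Put $p=P+e$. Then $DP(x)=\|p\|^2\mathcal R$, where $\mathcal R=I-2pp^T/\|p\|^2$ is a reflection. Also $\|\Sigma\|=1$, $\Sigma\perp D\Sigma\,\delta$, and $\|D\Sigma\,\delta\|=2\|\delta\|/(1+\|P\|^2)$. Hence $\|F+Jd\|^2+\lambda\|d\|^2$ equals $U^2$ times the expression in (3.3), with
$$\Lambda=\frac{4(g^2+h^2)}{(1+\|P\|^2)^2}+\frac{\lambda}{U^2\|p\|^4}.$$
Finally, $x+\alpha d+e=\mathcal R(\sigma-p)/\|p\|^2$. Inverting gives
$$P_+-P=\frac{\|p\|^2\sigma-\|\sigma\|^2p}{\|p-\sigma\|^2},$$
which is (3.4). □

For $R\ge10$, consider the regions
$$T_R=\{t>0,\ z^2+w^2\le R^2\tau^2\},\qquad W_R=\{t>0,\ |z|\le R\tau,\ w\le-\tau\}.$$
From now on, all asymptotic notation refers to $P\to0$ in these regions. It may depend on $q$ and $R$, but it is **uniform in $\lambda\ge0$ and $\alpha\in[0,1]$**. We often use $\tau\le t^2$.

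We distinguish *Case A*, where $\Lambda\ge\tau^{144}$, from *Case B*, where $\Lambda<\tau^{144}$.

**Lemma 3.2.** *Let $P\in T_R\cup W_R$ be small. Then (3.3) has a unique minimizer $\delta$, and the following hold.*

*(a) In Case A, put $\nu=g/(\|a_g\|^2+\Lambda)$. Then $\delta=-\nu a_g+O(\tau^{10})$. If $|u|\ge1$, then Case A holds and $\delta=-\nu a_g+O(\tau^{122}\nu g)$.*

*(b) In Case B, we have $P\in T_R$, $|u|\le\tau^{64}$, and*
$$|\delta_t|\le2t/N,\quad\delta_z=O(\tau),\quad\delta_w=O(\tau^4),\quad a_g\cdot\delta=O(\tau^{72}).$$
*If also $|v|\ge1/2$, then $\delta_t=O(\tau^2/t)$.*

*(c) There are $S_g,S_h,S_s\ge0$, with sum $S$, such that $\|\delta\|^2\le(1+o(1))S$ and*
$$-E\cdot\delta=c_gS_g+c_hS_h+c_sS_s+o(S)\tag{3.5}$$
*for every vector $E$ with $AE=(c_gg,c_hh,c_ss)^T$ and bounded coefficients $c_g,c_h,c_s$. If $|v|\ge1/2$, then $S_s=o(S)$. If $|u|\ge1$, then $S=(1+o(1))\nu g$.*

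*Proof.* **Case A.** In both regions, $h$, $s$, $a_h$ and $a_s$ are $O(\tau^{77})$. Comparing (3.3) with its value at $\delta=0$ gives $\|\delta\|\le2$. So the normal equations read
$$(a_ga_g^T+\Lambda I)\delta=-ga_g+O(\tau^{154}),$$
and $\delta=-\nu a_g+O(\tau^{154}/\Lambda)$. If $|u|\ge1$, then $\Lambda\ge g^2\ge\tau^{16}$. Since $\|a_g\|\le1$, this gives $\nu g\ge\tau^{32}/(2\Lambda)$. This proves (a).

Let $Z=\operatorname{diag}(\|a_g\|^2+\Lambda,\Lambda,\Lambda)$. Then
$$AA^T+\Lambda I=Z^{1/2}(I+O(\tau^5))Z^{1/2},\qquad\delta=-A^T(AA^T+\Lambda I)^{-1}G.$$
Also $\|\delta\|^2\le G^T(AA^T+\Lambda I)^{-1}G$. These facts give (c) with $S_g=\nu g$, $S_h=h^2/\Lambda$ and $S_s=s^2/\Lambda$.

**Case B.** Here $|g|\le\tau^{72}$, so $|u|\le\tau^{64}$. This excludes $W_R$ and gives $\xi=O(1)$.

We first invert $A$. Write an arbitrary vector as
$$k=\big(t\vartheta,\ \tau(\omega+q\eta\vartheta),\ \tau^4(\chi+4q\xi\vartheta)\big).$$
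Then $b\cdot k=O(t^2|\vartheta|+\tau^2|\omega|+\tau^4|\chi|)$. With $v'=3\xi^2+1$, we have
$$\begin{aligned}
a_g\cdot k&=\tau^8\,[\,\omega+2\xi\chi+u(8q\vartheta+b\cdot k)\,],\\
a_h\cdot k&=\tau^{90}\,[\,v'\chi+v(90q\vartheta+b\cdot k)\,],\\
a_s\cdot k&=s\,[\,N\vartheta+b\cdot k+O(\tau^{100}(|\vartheta|+|\omega|))\,].
\end{aligned}$$
In the variables $(\omega,\chi,\vartheta)$, the brackets are an $o(1)$ perturbation of a bounded triangular system with diagonal $(1,v',N)$. Hence $A$ is invertible, and the minimizer is unique even if $\Lambda=0$.

Define $k_1,k_2,k_3$ by $Ak_1=(\tau^8,0,0)^T$, $Ak_2=(0,\tau^{90},0)^T$ and $Ak_3=(0,0,s)^T$. Each has bounded $(\omega,\chi,\vartheta)$. In particular,
$$k_1=O(t),\qquad k_3=\big((1+o(1))t/N,\ O(\tau),\ O(\tau^4)\big).$$
For $k_2$, the three equations give
$$\omega=-2\xi\chi+O(\tau^{64}),\qquad\vartheta=O(\tau^2|\xi|+\tau^4),\qquad\chi=(1+o(1))/v'.$$
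Thus $k_2=(O(t\tau^2),O(\tau),O(\tau^4))$, and $\|k_2\|$ is comparable to $\tau|\xi|+\tau^4$. Put $\hat k_i=k_i/\|k_i\|$ and $\zeta=\hat k_2\cdot\hat k_3$. These estimates yield
$$|\zeta|\lesssim t+\tau/t=o(1),\qquad|\zeta|\,\|k_2\|\lesssim\tau^2/t.\tag{3.6}$$

Write $\delta=\psi k_1+y_2\hat k_2+y_3\hat k_3$. The objective (3.3) becomes
$$\tau^{16}(u+\psi)^2+M_2(n_2+y_2)^2+M_3(n_3+y_3)^2+\Lambda\|\delta\|^2,$$
where
$$n_2=v\|k_2\|,\quad n_3=\|k_3\|,\quad M_2=\tau^{180}/\|k_2\|^2,\quad M_3=s^2/\|k_3\|^2.$$
Its value at $\delta=0$ is $O(\tau^{144})$. So $\psi=O(\tau^{64})$ and $a_g\cdot\delta=O(\tau^{72})$.

Put $\theta_i=M_i/(M_i+\Lambda)$. For $\{i,j\}=\{2,3\}$, stationarity in $y_i$ gives
$$y_i=-\theta_in_i-(1-\theta_i)\zeta y_j+O(\tau^{64}),\qquad\hat k_i\cdot\delta=-\theta_i(n_i-\zeta y_j)+O(\tau^{64}).\tag{3.7}$$

If $|v|\ge1/2$, then $\Lambda\ge h^2\gtrsim\tau^{180}$, so $\theta_3n_3\le s^2/(\Lambda n_3)\lesssim\tau^{19}$. By (3.6) and (3.7), $|y_2|\lesssim\|k_2\|$ and $|y_3|\lesssim\tau^2/t$.

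If $|v|<1/2$, then $3/4<\xi<5/4$. So $\|k_2\|$ is comparable to $\tau$, and $|\zeta|\lesssim\tau/t$. Now (3.7) gives $|y_2|\lesssim\|k_2\|$ and $|y_3|\le(1+o(1))\|k_3\|$. In both situations (b) follows.

For (c), take $S_g=0$ and
$$S_h=\theta_2n_2^2=\frac{h^2}{M_2+\Lambda},\qquad S_s=\theta_3n_3^2=\frac{s^2}{M_3+\Lambda}\gtrsim\tau^{56}.$$
Then $\tau^{64}=o(S)$ and $\theta_i|n_i|\le\sqrt S$. By (3.7), $y_i=-\theta_in_i+o(\sqrt S)$, so $\|\delta\|^2\le(1+o(1))S$. Since
$$E=c_guk_1+c_hn_2\hat k_2+c_sn_3\hat k_3,$$
the second formula in (3.7) gives (3.5).

Finally, if $|v|\ge1/2$, then $M_2\lesssim\tau^{172}\lesssim\tau^{-8}\Lambda$. Hence $S_h\gtrsim\tau^{188}/\Lambda$, whereas $S_s\lesssim\tau^{200}/\Lambda$. □

To measure progress along the upper branch, and overall progress, define
$$D=\max\big\{0,\ \min\{4\xi+1,\ -\eta-\tfrac14,\ \tfrac14\}\big\},\qquad\Theta=\ln(1/\tau)+|w|+D.$$
The function $D$ is Lipschitz in $(\xi,\eta)$, nondecreasing in $\xi$, and nonincreasing in $\eta$. A subscript $+$ denotes a value at $P_+$.

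**Lemma 3.3.** *For small $P\in T_R\cup W_R$, we have $\delta=o(1)$, $t_+>0$, and*
$$\Theta_+\le\Theta+O(\tau).\tag{3.8}$$
*If $P\in W_R$, then $w_+<0$ and $|\eta_+|+|w_+|\le|\eta|+|w|$. If $P\in T_R$, then $\eta_+=O(1)$, $w_+=o(1)$ and $w_+\le O(\tau_+)$.*

*Proof.* **The region $W_R$.** Here $u\ge1$, $g=(1+o(1))w^2$, and
$$a_g=2w\,\big(o(t),\ o(\tau),\ 1+o(1)\big).$$
Put $\ell=2\alpha\nu|w|$, so that $0\le\ell\le(\frac12+o(1))|w|$. Lemma 3.2(a) gives $\sigma=\ell\,(o(t),o(\tau),1+o(1))$. By (3.4),
$$w_+=w+(1+o(1))\ell\le w/3,\qquad t_+=t(1+o(\ell)),\qquad\eta_+=\eta+o(\ell).$$
So $D_+=0$, and neither $|\eta|+|w|$ nor $\Theta$ increases.

**The region $T_R$, Case A.** Put $r=(\tau^{14}+w^2)^{1/2}$. By the Cauchy–Schwarz inequality, $|g|\lesssim\tau r$. Hence
$$a_g=\big(O(\tau r/t),\ \tau^7+O(\tau r),\ 2w+O(\tau r)\big),\qquad\|a_g\|\ge(1-O(\tau))r,\qquad|\nu|\lesssim\tau/r.$$
Lemma 3.2(a) gives $\delta=O(\tau)$ and $\delta_t=O(\tau^2/t)$. Therefore $\tau_+/\tau=1+O(\tau)$ and $w_+=O(\tau)$. It also gives
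$$\delta_z=-\frac{\tau^{14}}{\|a_g\|^2+\Lambda}\,z+O(\tau^2),$$
where the fraction lies in $[0,1+O(\tau)]$. Consequently,
$$\eta_+\ge\min\{\eta,0\}-O(\tau).\tag{3.9}$$

It remains to show that $D_+\le D+O(\tau)$. If $\eta>-1/5$, then (3.9) gives $D_+=0$. If $\eta\le-1/5$ and $\xi\ge-3/16$, the term $4\xi+1$ can be omitted from the minimum at $P$, and (3.9) suffices.

Now let $\eta\le-1/5$ and $\xi<-3/16$. The last component of $a_g$ is $(2+o(1))w$.

* If $g\le0$, then $\xi=O(1)$ and $\delta_w\le O(\tau^{10})$. So $\xi_+\le\xi+O(\tau)$, and (3.9) gives the claim.
* If $g>0$, then $\kappa\sigma_w\le0.6\,g/|w|+O(\tau^{10})$. Since $u\le\xi^2-1/5$,
$$w_+/\tau^4\le-0.4|\xi|-0.12/|\xi|+o(1)<-0.4 .$$
So $D_+=0$.

**The region $T_R$, Case B.** By Lemma 3.2(b) and (3.4), $|t_+/t-1|\le3/N$. Hence $0.9\le\tau_+/\tau\le1.1$ and $\eta_+=O(1)$. Moreover,
$$w_+=O(\tau^4)-(1+o(1))\|\sigma\|^2.\tag{3.10}$$
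There are three possibilities.

* Suppose $D_+>0$. Then $\xi_+>-1/4$, so (3.10) forces $\sigma=O(\tau^2)$. Hence $\tau_+/\tau=1+O(\tau)$, $w_+=O(\tau^4)$ and $\eta_+=\eta+O(\tau)$. Since $\eta_+<-1/4$ and $u=o(1)$, we have $|\xi|>0.4$. Now $a_g=(O(\tau^7),O(\tau^7),(2+o(1))w)$ and $a_g\cdot\sigma=O(\tau^{72})$, so $\sigma_w=O(\tau^5)$. Thus $\xi_+\le\xi+O(\tau)$ and $D_+\le D+O(\tau)$.
* Suppose $D_+=0$ and $|v|\ge1/2$. Then $\delta_t=O(\tau^2/t)$. Hence $\tau_+/\tau=1+O(\tau)$ and $w_+=O(\tau^2)$.
* Suppose $D_+=0$ and $|v|<1/2$. Then $\xi>3/4$ and $\eta<-1/2$, so $D=1/4$. Hence $\Theta_+-\Theta\le\ln(1/0.9)+o(1)-1/4<0$.

Each possibility gives (3.8). □

We must still prevent the iterates from leaving these regions through the accumulation of small errors. Two weighted homogeneities of (3.1) provide exact barriers.

**Lemma 3.4.** *There is $R\ge10$ with the following property. Every sufficiently small neighborhood of the origin contains a set $\mathcal I\subset T_R\cup W_R$ that every step (1.2) maps into itself. The set $\mathcal I$ contains all sufficiently small points of $T_{10}$.*

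*Proof.* By Lemma 3.3 with $R=10$, there is $R_0\ge10$, depending only on $q$, such that every step from a small point of $T_{10}$ satisfies
$$|\eta_+|+|w_+|\le R_0,\qquad w_+\le R_0\tau_+.\tag{3.11}$$
Put $R=8R_0$ and
$$V_0=t^2+qz^2+4qw^2,\qquad V=z^2+\tfrac12w^2-16R_0^2(t^2-7qz^2)^q.$$
Near the origin, $T_{2R_0}\subset\{t>0,\ V\le0\}\subset T_R$. For small $\epsilon>0$, define
$$\mathcal I=\{t>0,\ V_0<\epsilon^2\}\cap\Big(\{V\le0\}\cup\{w\le-\tau,\ |\eta|+|w|\le R_0\}\Big).$$

*First, $V_0$ does not increase.* Let $E=\frac12\nabla V_0=(t,qz,4qw)$. Then
$$E\cdot\nabla g=8qg,\quad E\cdot\nabla h=90qh,\quad E\cdot\nabla s=(N+o(1))s,\quad E\cdot b=o(1).$$
Lemma 3.2(c) and $\alpha\le1$ give $-E\cdot\sigma\ge7q\|\sigma\|^2$. By (3.4),
$$V_0(P_+)-V_0(P)\le(-14q+4q+o(1))\|\sigma\|^2\le0.$$

*Second, $V$ does not increase from points of $T_R\setminus T_{10}$.* Now let
$$E=\nabla V=(0,2z,w)+o(1)\,(t,-7qz,0),$$
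where the $o(1)$ factor is a scalar. We have $(0,2z,w)\cdot\nabla g=2g$ and $(t,-7qz,0)\cdot\nabla g=0$. Hence $a_g\cdot E=(2+o(1))g$. We claim that
$$-E\cdot\delta\ge(2-o(1))\|\delta\|^2.\tag{3.12}$$

If $|u|\ge1$, Lemma 3.2(a) gives $-E\cdot\delta=(2+o(1))\nu g$. Lemma 3.2(c) then gives (3.12).

If $|u|<1$, then $\xi=O(1)$ and $w=o(\tau)$. As $P\notin T_{10}$, we get $\eta\le-10+o(1)$, and so $|\xi|\ge2$. The coefficients in (3.5) are bounded, with $c_h=\xi v'/v+o(1)$. For $|\xi|\ge2$, the expression $\xi v'-2v=\xi^3-\xi+4$ has the sign of $v$. Thus $c_h\ge2-o(1)$. Also $|v|\ge1/2$, so $S_s=o(S)$, and (3.12) follows.

Since $\nabla^2V=\operatorname{diag}(0,2,1)+o(1)$ and $E=o(1)$, (3.4) and (3.12) give
$$V(P_+)-V(P)\le(-2+1+o(1))\|\sigma\|^2\le0.$$

Finally, let $P\in\mathcal I$. Then $t_+>0$ and $V_0(P_+)<\epsilon^2$. If $V(P)\le0$ and $P\notin T_{10}$, then $V(P_+)\le0$, so $P_+\in\mathcal I$.

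In the remaining cases (3.11) holds, either by the choice of $R_0$ or by the $W_R$ part of Lemma 3.3. A point satisfying (3.11) either has $w_+\le-\tau_+$ or lies in $T_{2R_0}$. In both cases it belongs to $\mathcal I$. □

**Theorem 3.1.** *Let $q\ge2$ be an integer, and let $F:\mathbb R^3\to\mathbb R^9$ be the polynomial map (3.2). The origin is an isolated zero of corank three and satisfies (1.3) with $\gamma=1/(100q)$. There are $c>0$ and an open set $\Omega$, with $0$ in its closure, such that the following holds. For every $x_0\in\Omega$, all $\lambda_k\ge0$ and all $\alpha_k\in[0,1]$, the iteration (1.2) is well defined and*
$$\|x_k\|\ge c\,\big(k+\|x_0\|^{-q}\big)^{-1/q},\qquad\|F(x_k)\|\ge c\,\big(k+\|x_0\|^{-q}\big)^{-100}\qquad(k\ge0).$$

*Proof.* The properties of $F$ are Lemma 3.1(a). Let $\Omega$ correspond to the open subset $\{t>0,\ z^2+w^2<\tau^2,\ V_0<\epsilon^2\}$ of $\mathcal I$. By Lemmas 3.2 and 3.4, all steps are well defined and all iterates stay in $\mathcal I$.

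On $\mathcal I$ we have $1/\tau\le\exp\Theta\le2/\tau$. So (3.8) gives
$$\exp\Theta_{k+1}\le(1+O(\tau_k))\exp\Theta_k\le\exp\Theta_k+C,$$
with $C$ independent of the parameters. Therefore $t_k^{-q}\le2t_0^{-q}+Ck$.

On $\Omega$, $t_0$ is comparable to $\|x_0\|$. Since $\|x_k\|\gtrsim t_k$ and $\|F(x_k)\|\gtrsim t_k^{100q}$, both bounds follow. □

**Remark 3.1.** *The theorem makes no assumption on how the parameters are found. It covers every trust-region update of $\lambda_k$, every backtracking line search, and every monotone or nonmonotone acceptance test. Rejected trials need not be counted. Restarts from earlier iterates are also covered, since each point is still reached from $x_0$ by a chain of steps (1.2).*

**Remark 3.2.** *Appending independent equations $y_i=0$ or $y_i^2=0$ gives examples in every dimension $n\ge3$ and every corank from $3$ to $n$, because the LM step decouples. There is also a square example with an isolated zero: introduce $y\in\mathbb R^6$ and add $\|y\|^2$ to the last component of (3.2). For $\lambda_k>0$, the subspace $y=0$ is invariant, so the lower bound holds from $\Omega\times\{0\}$. This square example has corank nine.*

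## 4. Conclusions

At isolated zeros of real-analytic maps $\mathbb R^n\to\mathbb R^m$, two is the largest corank in which the LM parameter and the acceptance rule can always deliver a polylogarithmic local cost. In coranks one and two, Algorithm 1 achieves this for every order of the Hölderian error bound. From corank three on, there are polynomial systems on which every sequence (1.2) from suitable nearby starting points is at best sublinear. A general fast method must therefore change the step itself.

The results are theoretical, and the exponents $4$ and $100$ have not been optimized. The lower bound does not cover step sizes above one, scaled damping matrices, or multi-step variants that reuse a Jacobian. The positive result for nonisolated solutions, and the exact corank threshold for square systems, remain open.
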